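\documentclass[onecolumn]{autart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Zr}{\mathcal{Z}_r}
\newcommand{\B}{\mathbb{B}}
\newcommand{\D}{\mathcal{D}}

\begin{document}
\begin{frontmatter}
\title{Offset-free tracking of unreachable periodic targets for unknown regular systems: period-independent rates under a convexity condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tracking model predictive control with a periodic artificial reference finds the best admissible approximation of a periodic target if the model is exact.
We show how to reach the best admissible orbit of the true system when the dynamics are unknown and the target may be unreachable.
The system must be smooth, and along its admissible periodic orbits it must be controllable and observable and satisfy a constraint qualification, all with known bounds.
It must start near one such orbit, known approximately together with a rough linearization.
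An output feedback scheme with self-adjusting probing pulses then satisfies the constraints for all bounded targets and all small disturbances.
Under a convexity condition on the planning problem, the root mean square distance to the optimal orbit after $K$ periods is $O(e^{-cK}+\sqrt{\bar w})$, where $\bar w$ bounds the disturbances.
The constants depend on the assumed bounds, but not on the period length.
Lower bounds for deterministic controllers show that neither the geometric decay per period nor the square root can be improved, and that a controller which rests on the nominal optimum is not offset-free in general.
\end{abstract}
\end{frontmatter}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
Model predictive control (MPC) for tracking treats the reference as a decision variable~\cite{limon08,limon16,krupa}.
This keeps the controller feasible when the target changes.
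If the target cannot be reached, the closed loop approaches the closest admissible trajectory.

\textit{Motivation: }
K\"ohler, M\"uller and Allg\"ower~\cite{KMA} established this property for nonlinear systems and $T$-periodic targets, assuming that the admissible periodic outputs form a convex set.
Their analysis uses an exact model, and they pose offset-free tracking under deterministic model mismatch as an open problem~\cite[Sec.~3.2]{KMA}.
As possible routes they mention a periodic disturbance model and parameter adaptation.

Two features separate this problem from classical offset-free control.
First, the target may be unreachable.
The optimal orbit then depends on derivatives of the true dynamics, which cannot be observed while the system stays on one orbit.
Second, the applications in~\cite[Sec.~3.4]{KMA} have periods of thousands of steps, so a useful guarantee should not deteriorate with $T$.
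Yet the sensitivity of the optimal orbit to a constant model error can grow linearly in $T$, even for an integrator (Sec.~\ref{sec:integrator}).
Moreover, a gradient estimate that perturbs one decision variable per period needs a number of periods proportional to $T$.

\textit{Related work: }
Offset-free MPC usually estimates an additive disturbance~\cite{morari}.
For setpoints, stability under small mismatch is shown in~\cite{kuntz}.
The periodic observer in~\cite{pabon} removes the tracking error for reachable targets, provided that the loop converges.
Recent schemes combine artificial references with internal models~\cite{braendle} or with parameter adaptation~\cite{koehler26}, and data-driven regulation with periodic exosignals is treated in~\cite{liu}.

It is well known in real-time optimization that optimality for the plant requires plant derivatives.
Modifier adaptation~\cite{marchetti}, including its periodic version~\cite{mirasierra}, uses such derivatives to match the optimality conditions of the plant upon convergence.
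The convergence results closest to ours are \cite{berberich} and~\cite{pfrommer}.
In~\cite{berberich}, a data-driven MPC practically stabilizes the optimal equilibrium of an unknown nonlinear system, if the closed-loop data are persistently exciting.
In~\cite{pfrommer}, learned linearizations lead to approximately stationary trajectories of unconstrained problems with resets.
Constrained iterative learning control of uncertain linear systems is studied in~\cite{liao}.
We know of no earlier result that gives convergence to the constrained optimal periodic orbit of an unknown nonlinear system at a rate per period that is independent of $T$.

\textit{Contribution: }
We solve the offset-free problem of~\cite{KMA} for smooth systems that are uniformly controllable and observable and satisfy a constraint qualification along their admissible orbits.
The controller measures only inputs and outputs.
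It knows the regularity bounds, but needs a model only along the orbit near which it starts, for example at one steady state.
\begin{itemize}
\item For small disturbances, the constraints hold under arbitrary changes of a bounded target.
Under a weakened form of the convexity condition of~\cite{KMA}, the root mean square distance to the optimal orbit of the true system is $O(e^{-cK}+\sqrt{\bar w})$ after $K$ periods, with constants independent of $T$ (Thm.~\ref{thm:main}).
\item The assumptions hold for all smooth, small perturbations of a minimal linear system that has a strictly admissible steady state and no zeros on the unit circle.
The permitted size of the perturbation is independent of $T$ (Prop.~\ref{prop:margin}).
\item No deterministic controller improves on geometric decay per period or on the order $\sqrt{\bar w}$.
Controllers that rest on the nominal optimum retain an offset for some arbitrarily small mismatch (Thm.~\ref{thm:lower}).
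\end{itemize}
The scheme separates planning from tracking as in~\cite[Sec.~3.4]{KMA}.
Describing trajectories by measured data with a penalized slack goes back to~\cite{willems,coulson}, and a multi-step controller is also used in~\cite{berberich}.
Tying the sampling radius to the step size is standard in derivative-free optimization~\cite{conn}, and perturbing many weakly coupled variables at once is the idea of~\cite{curtis}.
The new part is an analysis in which $T$ drops out.
It rests on a repair lemma that holds in three norms simultaneously.

\textit{Outline: }
Sec.~\ref{sec:local} contains the setting and two local results.
Sec.~\ref{sec:main} presents the scheme and its analysis.
Sec.~\ref{sec:examples} proves the lower bounds by means of two examples, and Sec.~\ref{sec:concl} concludes.

\textit{Notation: }
The Euclidean norm and its induced norm are $|\cdot|$, and $\B$ is the closed unit ball.
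For a $T$-periodic sequence $e$, or for one period of any sequence, we write
\[
\|e\|_1=\frac1T\sum_{j=0}^{T-1}|e_j|,\qquad
\|e\|_2^2=\frac1T\sum_{j=0}^{T-1}|e_j|^2,\qquad
\|e\|_\infty=\max_j|e_j| .
\]
Thus $\|e\|_2^2\le\|e\|_\infty\|e\|_1$ and $\|e\|_\infty\le\sqrt T\|e\|_2$.
Convolution with a summable kernel is bounded in all three norms, uniformly in $T$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Tracking near an admissible orbit}
\label{sec:local}
The true system is
\begin{align}
\label{eq:sys}
(x_{t+1},y_t)=F_t(x_t,u_t)+w_t,\qquad |w_t|\le\bar w,
\end{align}
with $x_t\in\R^n$, $u_t\in\R^m$, $y_t\in\R^p$ and continuous maps $F_t=F_{t+T}$.
This includes time-invariant systems, with or without periodic disturbances.
The controller knows $T$ and $\bar w$, but not $F$, $x$ or $n$.
It measures $z_t=(u_t,y_t)$, which has to stay in a set $\mathcal Z$.
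As in~\cite{KMA}, references lie in a smaller set $\Zr$.
We take $\Zr$ compact and convex, with $\Zr+\gamma\B\subseteq\mathcal Z$ for some $\gamma>0$.

The \textit{defect} of a $T$-periodic sequence $o=(x,z)=(x,u,y)$ is
\[
d_j(o):=F_j(x_j,u_j)-(x_{j+1},y_j).
\]
An \textit{orbit} is a $T$-periodic sequence with zero defect and $z_j\in\Zr$ for all $j$.
Given a known matrix $S$ and a $T$-periodic target $y^e$, the goal is to approach an orbit $o^*$ that minimizes
\[
J(z):=\|Sz-y^e\|_2^2 .
\]
For a reachable target this means a vanishing tracking error.

\begin{assum}
\label{ass:smooth}
The matrix $S$, the targets $y_j^e$ and the points of $\Zr$ have norm at most $L$.
Within distance $\gamma$ of every point $(x_j,u_j)$ of an orbit, the derivative $DF_j$ exists, is bounded by $L$ and is $L$-Lipschitz.
\end{assum}

Fix an integer $\nu\ge1$.
Any $T$-periodic matrices $D_j$ define a linear system $\D v=0$, where
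\[
(\D v)_j:=D_j(v^x_j,v^u_j)-(v^x_{j+1},v^y_j),\qquad v^z:=(v^u,v^y).
\]
Its controllability matrix $\mathcal C_j$ maps the inputs at times $j-\nu,\dots,j-1$ to the state at time $j$, starting from zero.
Its observability matrix $\mathcal O_j$ maps the state at time $j$ to the unforced outputs at times $j,\dots,j+\nu-1$.

\begin{assum}
\label{ass:reg}
For every orbit $o$, the linearization $D_j=DF_j(x_j,u_j)$ has the following properties.
\begin{enumerate}
\item[(a)] $\mathcal C_j\mathcal C_j^\top\succeq\gamma^2I$ and $\mathcal O_j^\top\mathcal O_j\succeq\gamma^2I$ for all $j$.
\item[(b)] There is a $T$-periodic $v$ with $\D v=0$, $\|v\|_\infty\le L$ and $z_j+v^z_j+\gamma\B\subseteq\Zr$ for all $j$.
\end{enumerate}
\end{assum}

The controllability condition is the one suggested in~\cite[Sec.~2]{KMA} for terminal equality constraints.
Observability is automatic in the setting of~\cite{KMA}, where the state is part of $y$.
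Part~(b) is not needed in~\cite{KMA}.
It is a Slater condition for the linearization, and it requires neither linear independence of the active constraints nor strict complementarity.

Assumptions~\ref{ass:smooth} and~\ref{ass:reg} are in force until the end of Sec.~\ref{sec:analysis}.
The symbols $C$ and $c$ denote positive constants that may change from line to line.
They, and the constants in $O(\cdot)$, depend only on $L,\gamma,\nu,m,p$.
Note that $n\le p\nu$.

\subsubsection*{Repairing an approximate orbit}
The next lemma is a form of Robinson's stability theorem~\cite{robinson} whose constants do not depend on $T$.

\begin{lem}
\label{lem:repair}
There are constants $R_0,C_r>0$, depending only on $L,\gamma,\nu$, with the following property.
Let $o$ be $T$-periodic with $z_j\in\Zr$.
Let $D_j$ be $T$-periodic with $|D_j|\le L$ and $\mathcal C_j\mathcal C_j^\top\succeq\gamma^2I$.
Let $v$ be $T$-periodic with $\D v=0$, $\|v\|_\infty\le L$ and $z_j+v_j^z+\frac\gamma2\B\subseteq\Zr$.
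Suppose that $\varrho:=C_r\|d(o)\|_\infty\le R_0$ and that $|DF_j-D_j|\le R_0$ within distance $\varrho$ of $(x_j,u_j)$.
Then there is an orbit $o'$ with
\[
\|o'-o\|_q\le C_r\|d(o)\|_q\qquad\text{for all }q\in\{1,2,\infty\}.
\]
\end{lem}
\begin{pf}
\textbf{Part I:} A right inverse.
The equation $\D g=e$, with $e$ supported at a single time $i$, is solved by setting $(g^x_{i+1},g^y_i)=-e_i$ and steering the state to zero in $\nu$ steps with the input of least norm.
Superposition gives a linear right inverse $\Pi$ of $\D$ that preserves $T$-periodicity and satisfies
$|(\Pi e)_j|\le C\sum_{i=j-\nu}^{j}|e_i|$.

\textbf{Part II:} A correction that respects the constraints.
For a $T$-periodic $e\neq0$, a number $\mu\in(1/2,1)$ and $C_\omega>0$, define
\[
\omega_j=C_\omega\sum_{i\in\mathbb Z}\mu^{|i|}|e_{j-i}|>0,\qquad
g=\omega v-\Pi\big(e+\D(\omega v)\big),
\]
where $(\omega v)_j=\omega_jv_j$.
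Then $\D g=-e$.
We have $|e_j|\le\omega_j/C_\omega$, $|\omega_{j+1}-\omega_j|\le2(1-\mu)\omega_j$, and $\omega_i\le2^\nu\omega_j$ for $|i-j|\le\nu$.
Since $\D(\omega v)_j=((\omega_j-\omega_{j+1})v^x_{j+1},0)$, it follows that
\[
|g_j-\omega_jv_j|\le C\,(1/C_\omega+1-\mu)\,\omega_j .
\]
Fix $\mu$ and $C_\omega$ such that the right side is at most $\gamma\omega_j/4$.
There is then a constant $C'$ with $\|g\|_q,\|\omega\|_q\le C'\|e\|_q$ for all three $q$.
If $\omega_j\le1$ and $z'_j\in\Zr$ lies within $\gamma/4$ of $z_j$, convexity gives
\[
z'_j+g^z_j=(1-\omega_j)z'_j+\omega_j\big(z'_j+g^z_j/\omega_j\big)\in\Zr ,
\]
because the last bracket lies within $\gamma/2$ of $z_j+v^z_j$.

\textbf{Part III:} Iteration.
Let $C_r=2C'$ and $R_0=\min\{1,\gamma/4,1/(2C')\}$.
Starting from $o$, repeatedly add the correction $g$ that belongs to the current defect $e$.
As long as the iterates stay within $\varrho$ of $o$, the new defect at time $j$ is at most $R_0|g_j|$.
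Hence the defect is at least halved in each of the three norms.
The total displacement is therefore at most $2C'\|d(o)\|_q$.
By induction, the iterates stay within $\varrho$ of $o$ and satisfy the constraints.
Their limit is $o'$. $\hfill\square$
\end{pf}
In particular, Lemma~\ref{lem:repair} applies to every periodic $o$ with $z_j\in\Zr$ that lies within a small distance $c$ of an orbit in $\|\cdot\|_\infty$.
One takes $D_j$ and $v$ from that orbit.

\subsubsection*{A predictive controller from response matrices}
Write $z_{[j]}=(z_j,\dots,z_{j+3\nu-1})$ and call this the \textit{window} starting at $j$.
Without disturbances, $z_{[j]}=\Omega_j(\xi_j)$ is a function of $\xi_j=(x_j,u_j,\dots,u_{j+3\nu-1})$.
Within distance $c$ of an orbit, $\Omega_j$ has a bounded Lipschitz derivative.
By Assumption~\ref{ass:reg}(a), two undisturbed trajectories within distance $c$ of an orbit satisfy
\begin{align}
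\label{eq:obs}
|x_j-x_j'|\le C\sum_{i=j}^{j+\nu-1}|z_i-z_i'| ,
\end{align}
and so do any two trajectories of the linearization.
For an orbit $\bar o$, let
\[
\bar\Gamma_j=\operatorname{diag}(\mathcal C_j,I),\qquad
\bar H_j(\bar o)=D\Omega_j(\bar\xi_j)\,\bar\Gamma_j .
\]
The matrix $\bar H_j(\bar o)$ is the linearized response of the window to the $4\nu$ inputs at times $j-\nu,\dots,j+3\nu-1$.

Let $r=(u^r,y^r)$ be a $T$-periodic reference and let $H_j$ be $T$-periodic estimates of $\bar H_j$.
Split the rows of $H_j$ into three groups $H_j^1,H_j^2,H_j^3$ of $\nu$ time steps each.
At every time $t$ that is a multiple of $2\nu$, the tracking controller sets $j=t-\nu$ and solves
\begin{align}
\label{eq:track}
\min_\alpha\ |H^1_j\alpha-\delta_t|^2+|H_j^3\alpha|^2+\eta^2|\alpha|^2,
\qquad \delta_t=(z_i-r_i)_{i=t-\nu}^{t-1}.
\end{align}
The blocks of the minimizer are indexed by the times $t-2\nu,\dots,t+2\nu-1$.
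For $t\le\tau<t+2\nu$ the controller applies $u_\tau=u^r_\tau+\alpha_\tau+\pi_\tau$, where $\pi$ is a probing signal.
This is a multi-step MPC with horizon $2\nu$ and a softened terminal equality constraint.

To describe the loop near an orbit $\bar o$, let $\chi_t$ be the deviation of $(x_{t-\nu},u_{t-\nu},\dots,u_{t-1})$ from its value on $\bar o$.
Let $\varpi_t$ collect $r-\bar z$ and $w$ on $[t-\nu,t+2\nu)$ and $\pi$ on $[t,t+2\nu)$.

\begin{lem}
\label{lem:track}
There are $\eta,R>0$, depending only on $L,\gamma,\nu,m,p$, such that the following holds whenever $|H_j-\bar H_j(\bar o)|\le\eta$ for all $j$.
For $|\chi_t|,|\varpi_t|\le R$, the vector $\chi_{t+2\nu}$ and the deviations $o_\tau-\bar o_\tau$, $t-\nu\le\tau<t+2\nu$, are $C$-Lipschitz functions of $(\chi_t,\varpi_t)$ that vanish at the origin.
Moreover, $\chi_{t+2\nu}$ is $\frac12$-Lipschitz in $\chi_t$.
\end{lem}
\begin{pf}
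Consider first the linearized system with $\varpi_t=0$.
The constants in this paragraph do not depend on $\eta$.
By controllability there is $\alpha'$ with $|\alpha'|\le C|\chi_t|$ that reproduces $\chi_t$, steers the state to zero at time $t+\nu$, and vanishes afterwards.
Thus $\bar H_j^1\alpha'=\delta_t$ and $\bar H_j^3\alpha'=0$, so the value of~\eqref{eq:track} is at most $C\eta^2|\chi_t|^2$.
The minimizer therefore satisfies
\[
|\alpha|\le C|\chi_t|,\qquad |\bar H^1_j\alpha-\delta_t|+|\bar H_j^3\alpha|\le C\eta|\chi_t| .
\]
Both $\bar H_j\alpha$ and the actual window are trajectories of the linearization.
They differ by at most $C\eta|\chi_t|$ on the first $\nu$ steps and have the same inputs afterwards.
By~\eqref{eq:obs} they differ by at most $C\eta|\chi_t|$ throughout.
Applying~\eqref{eq:obs} to the last $\nu$ steps gives $|\chi_{t+2\nu}|\le C\eta|\chi_t|$.
Fix $\eta$ such that this is at most $|\chi_t|/4$.

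The map $\delta_t\mapsto\alpha$ is linear with norm at most $1/\eta$.
For the nonlinear system, the functions in the lemma thus have bounded Lipschitz derivatives near the origin.
The derivative of $\chi_{t+2\nu}$ with respect to $\chi_t$ has norm at most $1/4$ at the origin, and hence at most $1/2$ for $R$ small. $\hfill\square$
\end{pf}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Offset-free tracking of periodic target signals}
\label{sec:main}
We now add probing and planning to the tracking controller.
Theorem~\ref{thm:main} describes the resulting closed loop, and Sec.~\ref{sec:margin} verifies its assumptions near linear systems.

\subsection{Proposed scheme}
\label{sec:scheme}
Besides $\eta$, the scheme has positive parameters $\kappa,\theta,\Delta$, an integer $M_0$, and an integer $P\ge8\nu$ that is a multiple of $2\nu$.
A \textit{round} consists of $PT$ steps.
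An \textit{epoch} consists of $M_0+1+m(P+1)$ rounds, that is, of
\[
M=P\big(M_0+1+m(P+1)\big)
\]
periods.
Epoch $k$ starts at $t_k=kMT$ with an artificial reference $r^k$, matrices $H^k_j$ and an amplitude $a_k>0$.
The controller~\eqref{eq:track} runs with these data during the whole epoch.
We drop the index $k$ where possible and mark the data of the next epoch by $+$.

\textit{Settling: }
During the first $M_0+1$ rounds, $\pi=0$.
For $j=0,\dots,T-1$, the window that starts at $t_k+M_0PT+j$ is stored as the baseline $z^b_j$.

\textit{Probing: }
For each input $i=1,\dots,m$ there follow $P+1$ rounds.
In round $l=0,\dots,P-1$, input $i$ receives a pulse of height $a$ at all times $t\equiv l\pmod P$.
The last round has no pulses.
Thus pulses are at least $P$ steps apart, and each input is pulsed once at every residue modulo $PT$.

Fix $j$.
For each input $i$ and each lag $l=-\nu,\dots,3\nu-1$, let $\tau\equiv j+l\pmod{PT}$ be the time of the corresponding pulse.
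The window starting at $\tau-l$, minus $z_j^b$, is one column of a matrix $\Xi_j$.
The same difference for the inputs, including the $\nu$ inputs before the window, is one column of a square matrix $U_j$.
With the columns ordered by lag, set
\begin{align}
\label{eq:H}
H_j^+=\Xi_jU_j^{-1}.
\end{align}

\textit{Planning: }
At the end of the epoch, the planner reads the current target $y^{e,k}$, which defines $J=J_k$.
It solves the convex problem
\begin{subequations}
\label{eq:plan}
\begin{align}
\min_{r',\alpha,\sigma}\ &J(r')+\kappa\big(\|\alpha\|_2^2+\|\sigma\|_1\big)\\
\text{s.t. }\ &r'_{[j]}=z^b_j+H^+_j\alpha_j+\sigma_j,\qquad r'_{j}\in\Zr,\label{eq:plan_dyn}\\
&|\alpha_j|^2+|\sigma_j|\le\Delta^2,\qquad j=0,\dots,T-1,\label{eq:plan_trust}
\end{align}
\end{subequations}
over $T$-periodic references $r'$, vectors $\alpha_j\in\R^{4\nu m}$ and slacks $\sigma_j$.
With any minimizer, it sets
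\begin{align}
\label{eq:amp}
r^+=r',\qquad s=\big(\|\alpha\|_2^2+\|\sigma\|_1\big)^{1/2},\qquad a_+=\theta(a+s)+\sqrt{\bar w}.
\end{align}
The pulses grow when the reference moves and shrink when it settles.
No reset is needed after a change of the target.

\textit{Initialization: }
We apply the inputs of $r^0$ at $t=-\nu,\dots,-1$.
We require $a_0>0$ and an orbit $\bar o^0$ with
\begin{align}
\label{eq:init}
\max\big\{\sqrt{\bar w},\ \|r^0-\bar z^0\|_\infty,\ |x_{-\nu}-\bar x^0_{-\nu}|\big\}\le a_0\le\theta\Delta,
\qquad |H^0_j-\bar H_j(\bar o^0)|\le\eta .
\end{align}
This is the only place where a model is used.
The orbit $\bar o^0$ may be far from optimal.

\subsection{Theoretical analysis}
\label{sec:analysis}
Convergence to the global optimum needs a further condition.

\begin{assum}
\label{ass:convex}
For every target, $J$ has a unique minimizing orbit $o^*$.
Let $G(o)=J(z)-J(z^*)$.
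There is a constant $L_g$, independent of the target, such that for every orbit $o$ and every $\beta\in[0,1]$ some orbit $o_\beta$ satisfies
\[
G(o_\beta)\le(1-\beta)G(o),\qquad \|o_\beta-o\|_2^2\le L_g\beta^2G(o).
\]
\end{assum}
The case $\beta=1$ gives
\begin{align}
\label{eq:growth}
\|o-o^*\|_2^2\le L_gG(o).
\end{align}

\begin{rem}
In~\cite[Sec.~3.2]{KMA}, the outputs $Sz$ of the orbits form a convex set and determine the orbit in a Lipschitz way, say $\|o-o'\|_2^2\le L_g\|Sz-Sz'\|_2^2$.
This implies Assumption~\ref{ass:convex}: choose $Sz_\beta=(1-\beta)Sz+\beta Sz^*$ and use $\|Sz-Sz^*\|_2^2\le G(o)$.

The assumptions allow strong nonlinearities.
An example is $x_{1,t+1}=x_{1,t}+x_{2,t}$, $x_{2,t+1}=\varphi_t(x_t)+u_t$, $y_t=x_t$, with a target for $x_1$, the constraints $|x_1|,|x_2|\le1$ and a sufficiently large input bound.
Here the admissible sequences $x_1$ form a polytope, and Assumption~\ref{ass:reg}(b) holds with $v^x=-x$.
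All three assumptions hold uniformly in $T$ for $\varphi_t$ in any bounded subset of $C^2$.
\end{rem}

The following theorem is our main result.
We write $o^{*k}$ and $G_k$ for the optimal orbit and the gap that belong to $y^{e,k}$.

\begin{thm}
\label{thm:main}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:reg} hold.
There are parameters $\eta,P,\kappa,\theta,\Delta,M_0$, depending only on $L,\gamma,\nu,m,p$, such that the following holds for every $T$ and every initialization satisfying~\eqref{eq:init}.
\begin{enumerate}
\item[(i)] For all targets and disturbances within the stated bounds, \eqref{eq:H} is well defined, \eqref{eq:plan} is feasible in every epoch, and $z_t\in\mathcal Z$ for all $t\ge0$.
\item[(ii)] If Assumption~\ref{ass:convex} holds, there are $\bar C$ and $\rho\in(0,1)$, depending in addition only on $L_g$, such that in every period of epoch $k$ the closed-loop trajectory $o$ satisfies
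\begin{align}
\label{eq:main}
\|o-o^{*k}\|_2\le\bar C\Big(\rho^k\big(\sqrt{G_0(\bar o^0)}+a_0\big)+\sqrt{\bar w}
+\sum_{i=1}^{k}\rho^{k-i}\|y^{e,i}-y^{e,i-1}\|_2\Big).
\end{align}
\item[(iii)] Let $\bar w=0$ and let the target be fixed.
Even without Assumption~\ref{ass:convex}, $a_k\to0$, and there are orbits $\bar o^k$ whose distance to the closed loop in epoch $k$ tends to zero.
Every accumulation point $o^\infty$ of these orbits is stationary for the true system: for some $C_2$, all orbits $\tilde o$ satisfy $J(z^\infty)\le J(\tilde z)+C_2\|\tilde o-o^\infty\|_2^2$.
\end{enumerate}
\end{thm}

\begin{pf}
Take $\eta$ from Lemma~\ref{lem:track}.
The other parameters are fixed in the order $P$ (large), $\kappa$, $\theta\le1/3$ (small), $\Delta\le1$ (small), $M_0$ (large).
The constants $C$ do not depend on $P,\theta,\Delta,M_0$.

We show by induction that at the start of each epoch there is an orbit $\bar o=\bar o^k$ with
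\begin{subequations}
\label{eq:inv}
\begin{align}
&\sqrt{\bar w}\le a\le3\theta\Delta,\qquad \|r-\bar z\|_\infty\le\theta\Delta,\qquad \|r-\bar z\|_2\le a,\label{eq:inv_a}\\
&|H_j-\bar H_j(\bar o)|\le\eta,\qquad |\chi_{t_k}|\le\min\big\{\sqrt\Delta,\ \sqrt T\,a/\theta^2\big\}.\label{eq:inv_b}
\end{align}
\end{subequations}
For $k=0$ this follows from~\eqref{eq:init}, since $|\chi_0|\le Ca_0$.
Assume~\eqref{eq:inv} for epoch $k$.

\textbf{Part I:} The closed loop during one epoch.
We have $|\varpi_t|\le C\Delta$.
For small $\Delta$, Lemma~\ref{lem:track} shows that the ball $|\chi|\le\sqrt\Delta$ is invariant.
Hence $|o_t-\bar o_t|\le C\sqrt\Delta\le\gamma$, and $z_t\in\mathcal Z$ throughout the epoch.

Without pulses and disturbances, the loop is a contraction on this ball and repeats after each round.
It therefore has a $PT$-periodic solution $\hat o$.
Put $\lambda=2^{-1/(2\nu)}$.
Iterating the Lipschitz bounds of Lemma~\ref{lem:track} gives
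\begin{align}
\label{eq:b}
|\hat o_t-\bar o_t|\le b_t:=C\sum_{i\in\mathbb Z}\lambda^{|i|}|r_{t-i}-\bar z_{t-i}| .
\end{align}
The sequence $b$ is $T$-periodic, with $\|b\|_\infty\le C\theta\Delta$ and $\|b\|_2\le Ca$.
In particular, $\|b\|_\infty\le C\sqrt Ta$.
The same iteration, together with causality and $\bar w\le a^2$, gives
\begin{align}
\label{eq:dev}
|o_t-\hat o_t|\le C\lambda^{t-t_k}\sqrt T\,a/\theta^2+Ca^2+C\sum_{\tau=t_k}^{t}\lambda^{t-\tau}|\pi_\tau| .
\end{align}
The factor $\sqrt T$ disappears in the root mean square over $T$ steps.
Thus, in every period of the epoch,
\begin{align}
\label{eq:rms}
\|o-\bar o\|_2\le Ca/\theta^2 .
\end{align}
Choose $M_0$ with $\lambda^{M_0-1}\le\theta^2\Delta$, which is at most $1/2$.
Since $\sqrt T\le2^{T-1}$, we have $\lambda^{(M_0-1)T}\sqrt T\le\theta^2\Delta$.
After $M_0-1$ rounds, the first two terms in~\eqref{eq:dev} are therefore at most $C\Delta a$.
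All data used in~\eqref{eq:H} are recorded after this time.
They satisfy $|o_t-\hat o_t|\le Ca$ and $|o_t-\bar o_t|\le C\Delta$.

\textbf{Part II:} Accuracy of the data.
Let $\xi^b_j$ consist of the true initial state and the inputs of the baseline window.
By Part~I,
\begin{align}
\label{eq:base}
\|\xi^b-\bar\xi\|_\infty\le C\theta\Delta,\qquad \|\xi^b-\bar\xi\|_2\le Ca .
\end{align}
Put $\varepsilon=\lambda^P+\Delta$.
Each probing window for $j$ starts at the same residue modulo $PT$ as the baseline window, so $\hat o$ cancels in their difference.
By~\eqref{eq:dev}, this difference is $O(\varepsilon a)$ at the recorded times before the pulse and $O(a)$ from then on.
At the time of the pulse, causality shows that the state difference is $O(\varepsilon a)$ and that the input difference equals the pulse up to $O(\varepsilon a)$.
Hence $U_j/a$ lies within $O(\varepsilon)$ of a bounded block lower triangular matrix with identity diagonal.
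For small $\varepsilon$, it follows that $U_j$ is invertible and $|U_j^{-1}|\le C/a$.

Let the columns of $Q_j$ be the corresponding differences of $\xi$.
Propagate the state difference over the $\nu$ steps before the window.
It starts at $O(\varepsilon a)$, the Jacobians involved lie within $C\Delta$ of those on $\bar o$, and the disturbances are at most $a^2$.
This gives $Q_j=\bar\Gamma_jU_j+O(\varepsilon a)$, so that
\[
\Gamma_j:=Q_jU_j^{-1}=\bar\Gamma_j+O(\varepsilon).
\]
By Assumption~\ref{ass:reg}(a), for small $\varepsilon$ the matrix $\Gamma_j$ has a right inverse $\Gamma_j^\dagger$, and $|\Gamma_j|,|\Gamma_j^\dagger|\le C$.
Taylor's theorem gives $z_j^b=\Omega_j(\xi_j^b)+O(a^2)$ and $\Xi_j=D\Omega_j(\xi_j^b)Q_j+O(a^2)$.
Therefore
\begin{align}
\label{eq:Hacc}
H_j^+=D\Omega_j(\xi_j^b)\Gamma_j+O(a)=\bar H_j(\bar o)+O(\varepsilon).
\end{align}
Using the first equality and $2a|\alpha|\le a^2+|\alpha|^2$, we obtain
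\begin{align}
\label{eq:model}
\big|z_j^b+H^+_j\alpha-\Omega_j(\xi^b_j+\Gamma_j\alpha)\big|\le C\big(a^2+|\alpha|^2\big)
\qquad\text{for }|\alpha|\le\Delta .
\end{align}

\textbf{Part III:} Every orbit yields a plan.
Let $\tilde o$ be an orbit and $\ell=\|\tilde o-\bar o\|_2$.
We claim that~\eqref{eq:plan} is feasible and that its value $V$ satisfies
\begin{align}
\label{eq:cand}
V\le J(\tilde z)+C\kappa(a^2+\ell^2)+C\ell^2/(\theta\Delta).
\end{align}

\textbf{Case 1:} $\|\tilde o-\bar o\|_\infty\le\theta\Delta$.
Take $r'=\tilde z$ and $\alpha_j=\Gamma_j^\dagger(\tilde\xi_j-\xi_j^b)$, and define $\sigma_j$ by~\eqref{eq:plan_dyn}.
By~\eqref{eq:base}, $|\alpha_j|\le C\theta\Delta\le\Delta$.
Then~\eqref{eq:model} gives
\[
|\alpha_j|^2+|\sigma_j|\le C\big(a^2+|\tilde\xi_j-\xi^b_j|^2\big)\le C\theta^2\Delta^2\le\Delta^2
\]
for small $\theta$.
So this point is feasible.
Averaging the first inequality over $j$ and using~\eqref{eq:base} gives $V\le J(\tilde z)+C\kappa(a^2+\ell^2)$.
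The choice $\tilde o=\bar o$ shows that~\eqref{eq:plan} is always feasible.
A minimizer exists by compactness.

\textbf{Case 2:} $\tilde o$ is arbitrary.
Let $h=c\,\theta\Delta$ with a small constant $c$, and let $\mathcal I=\{j:|\tilde o_j-\bar o_j|>h\}$.
This set contains at most a fraction $\ell^2/h^2$ of the phases.
Let $o'$ equal $\bar o$ on $\mathcal I$ and $\tilde o$ elsewhere.
Then $z'_j\in\Zr$ and
\[
\|o'-\bar o\|_\infty\le h,\qquad \|o'-\bar o\|_2\le\ell,\qquad \|o'-\tilde o\|_1\le\ell^2/h .
\]
The defect $d_j(o')$ is at most $Ch$, and it vanishes unless exactly one of $j$ and $j+1$ lies in $\mathcal I$.
Hence $\|d(o')\|_1\le C\ell^2/h$ and $\|d(o')\|_2\le C\ell$.
Lemma~\ref{lem:repair} yields an orbit $o''$ with
\[
\|o''-\bar o\|_\infty\le Ch\le\theta\Delta,\qquad \|o''-\bar o\|_2\le C\ell,\qquad \|o''-\tilde o\|_1\le C\ell^2/h .
\]
On sequences in $\Zr$, the cost $J$ is $C$-Lipschitz with respect to $\|\cdot\|_1$.
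Case~1, applied to $o''$, now proves~\eqref{eq:cand}.

\textbf{Part IV:} The optimal plan yields an orbit.
For the minimizer of~\eqref{eq:plan}, put
\[
e_j=a^2+|\alpha_j|^2+|\sigma_j|,\qquad \xi'_j=\xi^b_j+\Gamma_j\alpha_j,
\]
and extend both periodically.
We have
\[
\|e\|_\infty\le2\Delta^2,\qquad \|e\|_1=a^2+s^2,\qquad \|e\|_2\le2\Delta(a+s),
\]
and~\eqref{eq:model} gives $|r^+_{[j]}-\Omega_j(\xi'_j)|\le Ce_j$.
Let $x'_j$ be the state component of $\xi'_j$, and let $o'=(x',r^+)$.
By~\eqref{eq:base}, $\|o'-\bar o\|_\infty\le C\Delta$ and $\|o'-\bar o\|_2\le C(a+s)$.

The trajectories generated by $\xi'_j$ and $\xi'_{j+1}$ both reproduce $r^+$ at times $j+1,\dots,j+\nu$, up to $Ce_j$ and $Ce_{j+1}$ respectively.
By~\eqref{eq:obs}, their states at time $j+1$ differ by at most $C(e_j+e_{j+1})$.
The first of them also reproduces $r_j^+$ up to $Ce_j$.
Consequently $|d_j(o')|\le C(e_j+e_{j+1})$.
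Lemma~\ref{lem:repair} yields an orbit $\bar o^+$ with
\begin{align}
\label{eq:new}
\|\bar o^+-o'\|_\infty\le C\Delta^2,\qquad
\|\bar o^+-o'\|_2\le C\Delta(a+s),\qquad
\|\bar o^+-o'\|_1\le C(a^2+s^2).
\end{align}
The last bound gives $J(\bar z^+)\le J(r^+)+C_0(a^2+s^2)$, with a constant $C_0$ that does not depend on $\kappa$.
Fix $\kappa=C_0+1$.
Since $V=J(r^+)+\kappa s^2$, inequality~\eqref{eq:cand} shows that every orbit $\tilde o$ satisfies
\begin{align}
\label{eq:prox}
J(\bar z^+)+s^2\le J(\tilde z)+C_2\|\tilde o-\bar o\|_2^2+C_1a^2 .
\end{align}
Here $C_2=C/(\theta\Delta)$, while $C_1\ge1$ does not depend on $\theta$ and $\Delta$.

\textbf{Part V:} Closing the induction.
From $a,s\le\Delta$ and $\sqrt{\bar w}\le\theta\Delta$ we get $\sqrt{\bar w}\le a_+\le3\theta\Delta$, and clearly $a_+>0$.
If $C\Delta\le\theta$, the first two bounds in~\eqref{eq:new} give the rest of~\eqref{eq:inv_a}.
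Part~IV also shows that $\|\bar o^+-\bar o\|_\infty\le C\min\{\Delta,\sqrt T(a+s)\}$.
With~\eqref{eq:Hacc}, this gives $|H_j^+-\bar H_j(\bar o^+)|\le C\varepsilon\le\eta$ for large $P$ and small $\Delta$.
With~\eqref{eq:b} and~\eqref{eq:dev}, it gives
\[
|\chi_{t_{k+1}}|\le C\min\big\{\Delta,\sqrt T(a+s)\big\},
\]
where the deviation is now taken from $\bar o^+$.
Since $a+s\le a_+/\theta$, this implies~\eqref{eq:inv_b} if $C\theta\le1$ and $C\sqrt\Delta\le1$.
The induction is complete, and (i) is proved.

\textbf{Part VI:} Convergence.
Let $\theta$ also satisfy $9C_1\theta^2\le1$.
Then~\eqref{eq:amp} gives $3C_1a_+^2\le a^2+s^2+9C_1\bar w$.
Adding~\eqref{eq:prox}, we find for every orbit $\tilde o$ that
\begin{align}
\label{eq:lyap}
J(\bar z^+)+3C_1a_+^2\le J(\tilde z)+C_2\|\tilde o-\bar o\|_2^2+2C_1a^2+9C_1\bar w .
\end{align}
For (iii), take $\tilde o=\bar o$.
The nonnegative quantity $J(\bar z^k)+3C_1a_k^2$ decreases by at least $C_1a_k^2$ per epoch.
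Hence $a_k\to0$ and $J(\bar z^k)$ converges.
The claim follows from~\eqref{eq:rms} and from passing to the limit in~\eqref{eq:lyap} along a subsequence.

For (ii), take $\tilde o=\bar o_\beta$ from Assumption~\ref{ass:convex}, with $\beta=\min\{1,1/(2C_2L_g)\}$.
Define $W_k=G_k(\bar o^k)+3C_1a_k^2$ and $\rho^2=\max\{1-\beta/2,\,2/3\}$.
Then~\eqref{eq:lyap} gives
\[
G_k(\bar o^{k+1})+3C_1a_{k+1}^2\le\rho^2W_k+9C_1\bar w .
\]
Let $\zeta_k=\|y^{e,k+1}-y^{e,k}\|_2$.
Expanding the squares in $J_{k+1}$ and using~\eqref{eq:growth}, every orbit $o$ satisfies
\[
G_{k+1}(o)\le G_k(o)+2\zeta_k\|S(z-z^{*k+1})\|_2\le G_k(o)+2L\zeta_k\sqrt{L_gG_{k+1}(o)} .
\]
Thus $\sqrt{G_{k+1}(o)}\le\sqrt{G_k(o)}+2L\sqrt{L_g}\,\zeta_k$, and so
\[
\sqrt{W_{k+1}}\le\rho\sqrt{W_k}+3\sqrt{C_1\bar w}+2L\sqrt{L_g}\,\zeta_k .
\]
Finally, \eqref{eq:growth} and~\eqref{eq:rms} give $\|o-o^{*k}\|_2\le(C/\theta^2+\sqrt{L_g})\sqrt{W_k}$.
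This proves~\eqref{eq:main}. $\hfill\square$
\end{pf}

Inequality~\eqref{eq:prox} is the center of the proof.
Up to $O(a^2)$, one epoch does as well as a proximal point step on the planning problem of the unknown system.
The three norms play different roles.
The maximum norm keeps the system inside the constraints, the root mean square measures progress, and $\|\cdot\|_1$ bounds the cost of a repair.
Linearization errors are quadratic at each phase, so their mean is of the order of the squared step, with no factor $T$.
The proof never uses continuity of the optimal orbit with respect to the model.

\begin{rem}
For a fixed target and $\bar w=0$, the error falls below $\epsilon$ after $O(\log(1/\epsilon))$ periods, whatever the value of $T$.
For the pointwise error, $O(\log(T/\epsilon))$ periods suffice.
The pulses vanish at the same geometric rate, so the offset is removed exactly.
The scheme is also robust to the state of the plant being hidden: \eqref{eq:main} includes $x$, although $x$ is never measured or estimated.
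\end{rem}

\subsection{A period-independent mismatch margin}
\label{sec:margin}
Exact convexity of the set of periodic outputs can be destroyed by an arbitrarily small nonlinearity.
Near linear systems, Assumption~\ref{ass:convex} survives such perturbations.

\begin{prop}
\label{prop:margin}
Let $F^{\mathrm{lin}}$ be a controllable and observable linear time-invariant system with a steady state $o_s$ such that $z_s\in\operatorname{int}\Zr$.
Suppose that its Rosenbrock matrix from $u$ to $Sz$ has full column rank on the unit circle, and fix a bound on the targets.
Then there is $\delta>0$ with the following property.
For every $T$ and all $T$-periodic $E_j$ for which $|E_j|$, $|DE_j|$ and the Lipschitz constant of $DE_j$ are at most $\delta$, the system $F_j=F^{\mathrm{lin}}+E_j$ satisfies Assumptions~\ref{ass:smooth}, \ref{ass:reg} and~\ref{ass:convex}, with constants independent of $T$ and $E$.
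If $x_{-\nu}=x_s$ and $\sqrt{\bar w}\le a_0=\theta\Delta$, then~\eqref{eq:init} holds with $r^0=z_s$ and the response matrices of $F^{\mathrm{lin}}$.
\end{prop}
\begin{pf}
In this proof, constants may depend on $F^{\mathrm{lin}}$, $o_s$, $S$, the constraint sets and the bound on the targets.

\textbf{Part I:} Regularity.
Assumption~\ref{ass:smooth} is clear, and Assumption~\ref{ass:reg}(a) holds for small $\delta$ by continuity.
Let $\D$ and its right inverse $\Pi$ belong to $F^{\mathrm{lin}}$.
Consider periodic sequences $o$ with $z_j\in\Zr$ and $\|\D o\|_\infty\le\delta$.
They include $o_s$, all orbits and all convex combinations of orbits.
By observability they are uniformly bounded.
The sequence $v=(I-\Pi\D)(o_s-o)$ satisfies $\D v=0$ and $z_j+v_j^z=z_s+O(\delta)$.
Since $\|d(o)\|_\infty\le2\delta$, Lemma~\ref{lem:repair} applies to each such $o$.
The same formula for $v$, with $\D$ and $\Pi$ replaced by those of the linearization along an orbit, gives Assumption~\ref{ass:reg}(b).

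Repairing $o_s$ gives an orbit within $O(\delta)$ of $o_s$.
The parameters $\eta,\theta,\Delta$ can be chosen uniformly for small $\delta$, so~\eqref{eq:init} holds after reducing $\delta$.
The set of orbits is nonempty and compact, so it contains a minimizer $o^*$.

\textbf{Part II:} Assumption~\ref{ass:convex}.
Let $o$ be an orbit and $\ell=\|o-o^*\|_2$.
The rank condition and the discrete Fourier transform give $\ell\le C(\|S(z-z^*)\|_2+\delta\ell)$.
Hence $\|S(z-z^*)\|_2^2\ge c\ell^2$ for small $\delta$.
The defect of $o'=(1-\beta)o+\beta o^*$ at time $j$ is at most $\delta\beta(1-\beta)|o_j-o^*_j|^2$.
Lemma~\ref{lem:repair} yields an orbit $o_\beta$ with
\[
\|o_\beta-o'\|_1\le C\delta\beta(1-\beta)\ell^2,\qquad \|o_\beta-o\|_2\le C\beta\ell .
\]
Since $J(z')=(1-\beta)J(z)+\beta J(z^*)-\beta(1-\beta)\|S(z-z^*)\|_2^2$, we obtain
\[
0\le G(o_\beta)\le(1-\beta)G(o)-(c-C\delta)\beta(1-\beta)\ell^2 .
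\]
For small $\delta$, the case $\beta=1/2$ gives $\ell^2\le CG(o)$.
This proves that $o^*$ is unique and yields both inequalities in Assumption~\ref{ass:convex}. $\hfill\square$
\end{pf}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples and lower bounds}
\label{sec:examples}
Two scalar examples show what no controller can improve.
A controller is now any deterministic causal rule.
It may measure the state and use unlimited memory.

\subsection{Unknown input nonlinearity}
Consider
\begin{align}
\label{eq:ex}
x_{t+1}=u_t+\varphi_t(u_t)+w_t,\qquad y_t=x_t,\qquad S=I,\qquad \Zr=[-3,3]^2,
\end{align}
with a given initial state.
Call a $T$-periodic family $\varphi_t$ of smooth functions \textit{permitted} if it vanishes near $0$ and $|\varphi_t|,|\varphi_t'|,|\varphi_t''|\le\delta$.
Fix $\delta$ small enough for Proposition~\ref{prop:margin}.
Then Theorem~\ref{thm:main} covers every permitted system started at the origin.
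Let $\mathcal E_K$ be the root mean square difference between the applied and the optimal input at times $(K-1)T,\dots,KT-1$.

\begin{thm}
\label{thm:lower}
There is $c>0$ such that the following holds for~\eqref{eq:ex}, every $T$ and every deterministic controller, with targets of norm at most $3$.
\begin{enumerate}
\item[(a)] Let $\bar w=0$ and $K\ge1$.
Some target and some permitted $\varphi$ give $\mathcal E_K\ge c^K$.
Some target and some permitted time-invariant $\varphi$ give $\mathcal E_K\ge c^K/T$.
\item[(b)] If $0<\bar w\le c$, then some constant target, permitted time-invariant $\varphi$ and disturbance give $\limsup_K\mathcal E_K\ge c\sqrt{\bar w}$.
\item[(c)] Let $\bar w=0$ and $y^e=(0,2)$.
Suppose that for $\varphi=0$ the controller applies the optimal input from some time on.
Then there are permitted time-invariant $\varphi$, arbitrarily small in $C^2$, with $\lim_K\mathcal E_K>0$.
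\end{enumerate}
\end{thm}
\begin{pf}
Given $g_j\in(0,1]$, let the targets for $u_j$ and $y_{j+1}$ be $g_j-1$ and $g_j+1$.
Then $J$ is the mean of the functions
\[
f_j(u_j)=(u_j-g_j+1)^2+(u_j+\varphi_j(u_j)-g_j-1)^2 .
\]
If $\varphi$ is small in $C^2$, then $3\le f_j''\le5$ on $[-3,3]$, the minimizer $u_j^*$ is close to $g_j$, and the constraints are inactive.
Also, $u_j^*+\varphi_j(u^*_j)-g_j-1\in[-3/2,-1/2]$.

Fix a smooth $\psi$, supported in $[-1,1]$, with $|\psi|\le1$ and $\psi(u)=u$ for $|u|\le1/2$.
Fix a small $\vartheta>0$.
A \textit{bump} of radius $\ell\le1/3$ adds $\pm\vartheta\ell^2\psi((u-u_j^*)/\ell)$ to $\varphi_j$.
It changes $f_j'(u_j^*)$ by an amount between $\vartheta\ell$ and $3\vartheta\ell$.
The minimizer therefore moves by a distance between $\vartheta\ell/5$ and $\vartheta\ell$, in opposite directions for the two signs.
The intervals of radius $\vartheta\ell/6$ around the two new minimizers are disjoint, and the bump is affine on both.

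\textbf{Part (a):}
We use a resisting oracle~\cite{nemirovsky}.
In the time-invariant case, let $g_j=(j+1)/T$ and start with $\varphi=0$ and the disjoint intervals of radius $\ell_0=1/(3T)$ around the points $g_j$.
Whenever the controller chooses an input in a current interval, add a bump supported on that interval.
Choose its sign such that the new, smaller interval does not contain the input, and only then reveal the next state.
Later bumps vanish at all earlier inputs, so the answers remain consistent.
The second derivatives of the bumps are nonzero on disjoint sets, and their values and slopes decay geometrically along nested intervals.
Thus $\varphi$ is $O(\vartheta)$ in $C^2$, and it is permitted for small $\vartheta$.

After $KT$ steps, interval $j$ has been refined $k_j$ times, with $\sum_jk_j\le KT$.
Add one more bump on every interval, either all with sign $+$ or all with sign $-$.
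The two resulting systems have produced the same signals.
Their optimal inputs differ by at least $2\ell_0(\vartheta/6)^{k_j+1}$ at phase $j$.
By Jensen's inequality, one of them has $\mathcal E_K\ge\ell_0(\vartheta/6)^{K+1}$.
For periodic $\varphi$, use $g_j=1$ and $\ell_0=1/3$, and apply the construction to each $\varphi_j$ separately.

\textbf{Part (b):}
Let $g_j=1$, and let $\varphi$ be a single bump with $\vartheta\ell^2=\bar w$.
For either sign, the disturbance $w_t=-\varphi(u_t)$ produces the signals of the system $\varphi=0$.
The two optimal inputs differ by at least $2\sqrt{\vartheta\bar w}/5$.

\textbf{Part (c):}
Here $g_j=1$.
For $\varphi=0$ the controller uses finitely many input values and ends at $u=1$.
A bump of sufficiently small radius around $1$ vanishes at all of them, since $\psi(0)=0$.
It leaves the closed loop unchanged but moves the optimum, for every small $\vartheta>0$. $\hfill\square$
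\end{pf}

Part~(c) applies to every certainty-equivalent scheme that keeps its nominal optimum invariant and updates its model only in response to prediction errors.
When started on that optimum, such a scheme sees no error and stays there.
So neither a larger disturbance model nor parameter adaptation suffices by itself for unreachable targets.
For the same reason, the term $a_0>0$ cannot be removed from~\eqref{eq:main}, although it can be arbitrarily small when the initial data are exact and $\bar w=0$.

\subsection{Integrator with a saturated input}
\label{sec:integrator}
The order $\sqrt{\bar w}$ in Theorem~\ref{thm:lower}(b) is the familiar accuracy of noisy finite differences~\cite{berahas}.
One might expect it to improve for smoother systems.
Uniformly in $T$, it does not improve even for linear systems with known derivatives.

\begin{prop}
\label{prop:integrator}
Consider $x_{t+1}=x_t+u_t+d+w_t$ with $Sz=y=x$, an unknown constant $d$, and $\Zr=\{|u|\le1,\ |y|\le5\}$.
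For every odd $T\ge3$ there is a target bounded by $3$ such that, for $|d|\le T^{-2}$, the optimal orbits for $d$ and $-d$ differ by at least $T|d|/2$ in $\|\cdot\|_2$.
For $\bar w=T^{-2}$, no deterministic controller guarantees an error below $\sqrt{\bar w}/4$, in any period, for all $|d|\le\bar w$.
\end{prop}
\begin{pf}
Write $T=2N+1$, and let $\iota_j$ be $1$ for odd $j$ and $0$ for even $j$.
Put $\mu^0_j=(-1)^j$ for $0\le j<2N$ and $\mu^0_{-1}=\mu^0_{2N}=0$.
For $j=0,\dots,2N$ define
\[
y^e_j=\iota_j+\mu^0_{j-1}-\mu^0_j,\qquad
x_j=\iota_j+(j-N)d,\qquad
\mu_j=\mu_j^0+d\sum_{i=0}^j(i-N).
\]
The states $x_j$ form an orbit with $u_j=(-1)^j$ for $j<2N$ and $u_{2N}=-Td\in(-1,1)$.
We have $\mu_{2N}=0=:\mu_{-1}$ and $x_j-y^e_j+\mu_{j-1}-\mu_j=0$.
Since $|\mu_j-\mu^0_j|<1$, each $\mu_j$ with $j<2N$ has the sign of the saturated input $u_j$.
These are the optimality conditions of a problem that is strictly convex in $x$, so the orbit is the unique optimum.
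The optimal states for $d$ and $-d$ differ by $2|d|\sqrt{(T^2-1)/12}\ge T|d|/2$ in $\|\cdot\|_2$.
For $d=\pm\bar w$ and $w_t=-d$ the two systems produce the same signals, which proves the last claim. $\hfill\square$
\end{pf}
The map from the model error to the optimal orbit thus has no Lipschitz constant that is uniform in $T$.
A small-gain argument based on such a constant cannot give Theorem~\ref{thm:main}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
\label{sec:concl}
Under smoothness, controllability, observability, a constraint qualification and a convexity condition, the best admissible periodic orbit of an unknown nonlinear system can be reached by output feedback without violating the constraints.
A rough model near the initial orbit suffices.
The number of periods needed for a given root mean square accuracy does not depend on the period length.
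In the worst case, geometric decay per period and a residual error of order $\sqrt{\bar w}$ are the best a deterministic controller can achieve.

The scheme has limitations.
Its parameters rely on known regularity bounds, and the values obtained from the proof are conservative.
It changes the reference only once every $M$ periods, so it does not react within a period as the model-based scheme of~\cite{KMA} does.
Without the convexity condition we obtain only stationarity, and nonperiodic targets are covered only as sequences of periodic ones.

\end{document}
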